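# Exact Two-Commodity Flow and Sparse Linear Programming Need Nearly Quadratic Time under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds on the word RAM time needed to solve multicommodity flow problems. They assume the Orthogonal Vectors hypothesis, which follows from the Strong Exponential Time Hypothesis (SETH). Deciding whether two commodities can be routed fractionally in an acyclic graph with $m$ unit capacity edges needs $m^{2-o(1)}$ time. So does the same question for three commodities in an undirected graph, and so does deciding feasibility of $m$ linear inequalities with at most three variables each and bounded integer coefficients. For the two flow problems, accuracy $2^{-m^\gamma}$ needs $m^{1+\gamma-o(1)}$ time, for every fixed $0<\gamma\le1$.

The method extends to a single commodity with quadratic costs. There the lower bounds are tight, and an exact solution is slower than a solution of inverse polynomial accuracy by a factor of $m^{1-o(1)}$.

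## 1 Introduction

In the multicommodity flow problem, several source-sink pairs compete for the capacity of one network. With one commodity and small integer capacities, the problem can be solved exactly in $m^{1+o(1)}$ time [8]. By Hu's theorem [13], the same holds for deciding feasibility of two commodities in an undirected graph. In the other cases the best exact algorithms use linear programming and are much slower.

Kamath and Palmon [17] located one source of this slowness. Their interior point algorithm takes time proportional to $\log\epsilon^{-1}$ to find an $\epsilon$-approximate solution. For an exact solution this factor becomes $L=O(m\log m)$, even with unit capacities. Later algorithms [5, 16] reduced the cost of each bit of accuracy, but the number of bits has remained. It is natural to ask whether an exact algorithm has to pay for these bits, especially when it is only asked whether a solution exists.

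In this paper we show, under SETH, that it must pay nearly linear time for each of them. We say that a problem *needs* $m^{\alpha-o(1)}$ time if it has no $O(m^{\alpha-\delta})$ time algorithm for any fixed $\delta>0$, on a RAM with words of logarithmic length. We prove the following, assuming SETH or the weaker Orthogonal Vectors hypothesis.

- Feasibility needs $m^{2-o(1)}$ time for two commodities in directed acyclic graphs, and for three commodities in undirected graphs. All capacities are 1. Neither number of commodities can be reduced.
- For the same problems, accuracy $\epsilon=2^{-m^\gamma}$ needs $m^{1+\gamma-o(1)}$ time, for every fixed $0<\gamma\le1$.
- Feasibility of a linear program with $m$ nonzero coefficients, all of them bounded integers, needs $m^{2-o(1)}$ time.
- Computing one effective resistance exactly, or counting spanning trees, needs $m^{2-o(1)}$ time. For the resistance, this is tight.

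| paper | exact solution | $\epsilon$ approximation |
|---|---|---|
| Kamath and Palmon [17] | $m^{2.5}L$ | $m^{2.5}\log\epsilon^{-1}$ |
| Jiang, Kyng and Zöcklein [16] | $m^{\omega}L$ | $m^{\omega}\log\epsilon^{-1}$ |
| Chen, Graur and Sidford [7] | | $m\epsilon^{-1}$ |
| Current paper, lower bound under SETH | $m^2$ | $m\log\epsilon^{-1}$, for $\epsilon=2^{-m^\gamma}$ |

*Figure 1: Two commodities in a sparse directed graph with unit capacities. Factors $m^{o(1)}$ are omitted, and $\omega$ is the matrix multiplication exponent. The first two rows count arithmetic operations on long numbers.*

The closest earlier work is that of Itai [15] and of Ding, Kyng and Zhang [10], who reduce linear programming to two-commodity flow. These reductions transfer hardness from linear programming, but they do not establish it. Musco et al. [19] show that accurate algorithms for determinants and other spectral sums would give algorithms for triangle detection. As far as we know, no superlinear lower bound under SETH was known for sparse linear programming, or for fractional flow with a fixed number of commodities.

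Our bounds have limits. They count word operations, and do not apply if arithmetic on long numbers has unit cost. They say nothing when $\epsilon$ is inverse polynomial. For multicommodity flow they do not match the known upper bounds, although Section 7 shows that the exponent 2 is the best that deterministic reductions from SETH can be expected to give.

The main step of the proof writes the number of orthogonal pairs among two sets of $N$ vectors as the trace of a product of sparse matrices of order about $N$. Commuting matrices would suggest order $N^2$, one dimension for each pair. We save a factor of $N$ by encoding one set in shifts and the other in phases. The same property of these operators underlies superdense coding [3], and small representations of noncommutative algebras have been used to design algorithms [9, 24]. We enforce consistency with Behrend's spheres [2], as Abboud et al. [1] do for Subset Sum.

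The remaining steps adapt known constructions. The trace is turned into a count of paths of one length by the offsets of Potechin and Shallit [20], and so into one digit of a long number $\lambda$. Linear inequalities test this digit by comparing the point $(\lambda,\lambda^2)$ with a polygon inscribed in the parabola. The polygon has a short description by folding, as in [4, 25]. The final flow gadget is a variant of those in [11, 15].

Section 2 converts inequalities to flows. Section 3 describes the reduction and proves the main theorems. Sections 4, 5 and 6 supply its first three steps. Section 7 discusses the exponent 2. Section 8 treats undirected graphs, costs and spanning trees.

## 2 Linear inequalities as two-commodity flow

An instance consists of a graph with $m$ edges of capacity 1, together with a source $s_i$, a sink $t_i$ and an integer demand $D_i$ for each commodity $i$. In an undirected graph, the capacity bounds the total flow in both directions. As in [17], an *$\epsilon$-approximate solution* is a fractional multicommodity flow that obeys the capacities and delivers at least $(1-\epsilon)D_i$ units of each commodity. The instance is *feasible* if it has such a solution with $\epsilon=0$.

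**Definition 2.1.** A *small system* is a list of linear inequalities in variables that range over $[0,1]$. Each inequality has at most three variables, and its coefficients and constant term are integers of absolute value at most 16.

**Theorem 2.1.** *A small system can be converted in linear time to a directed two-commodity instance whose number of edges $m$ is linear in the size of the system, such that:*

1. *If the system has a solution, then the instance is feasible.*
2. *If the instance has an $\epsilon$-approximate solution, then some point of the unit cube violates no inequality by more than $2m^3\epsilon$.*
3. *The nodes lie in layers $0,\dots,6$, and every edge goes from one layer to the next. Each sink is five layers after its source.*

*Proof.* Call $x$ and $1-x$ the literals of a variable $x$. By repeating literals, we can write each inequality $C$ as "a sum of $O(1)$ literals is at least $b_C$", with $b_C=O(1)$ an integer. We discard $C$ if $b_C\le0$, since it then always holds.

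For a variable $x$, let $K\ge1$ be the number of occurrences of its literals, or 1 if there are none. Create nodes $a_i,a_i'$ and edges $s_1a_i$, $a_i't_1$, for $i$ modulo $K$. Join $a_i$ to $a_i'$ by a *link labeled $x$*, and to $a'_{i+1}$ by a *link labeled $1-x$*. A link is a path of three edges through two new nodes.

For each inequality $C$, create a node $c_C$ and join it to $t_2$ by $b_C$ disjoint paths of two edges. Give each occurrence of a literal in $C$ its own link with that label. Add an edge from $s_2$ to the tail of the link's middle edge, and an edge from its head to $c_C$.

Let $D_1$ be the sum of the numbers $K$, and let $D_2=\sum_Cb_C$. Both are at most $m$. Placing $s_1$ in layer 0 and $s_2$ in layer 1 gives property 3.

Given a solution of the system, send $1-\xi$ units of commodity 1 along each link whose label has value $\xi$. This meets the first demand and leaves capacity $\xi$ on the middle edge. Since $C$ holds, commodity 2 can send $b_C$ units to $c_C$. This proves property 1.

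Now take an $\epsilon$-approximate solution. Every $s_1$-$t_1$ path traverses exactly one link, and every $s_2$-$t_2$ path traverses exactly one middle edge. Exactly $D_1$ edges leave $s_1$ and exactly $D_1$ edges enter $t_1$. Hence each $a_i$ and each $a_i'$ carries between $1-m\epsilon$ and 1 units. Similarly, each $c_C$ receives at least $b_C-m\epsilon$ units.

Define $x\in[0,1]$ so that its link from $a_1$ to $a_1'$ carries $1-x$ units of commodity 1. The links of $x$ form a ring with alternating labels, and two consecutive links together carry between $1-m\epsilon$ and 1 units. Going around the ring, we find that a link whose label has value $\xi$ carries at least $1-\xi-m^2\epsilon$ units of commodity 1. Its middle edge therefore carries at most $\xi+m^2\epsilon$ units of commodity 2. So the literals of $C$ sum to at least $b_C-m\epsilon-m^3\epsilon$. □

## 3 The Reduction

An instance of *Orthogonal Vectors* (OV) consists of vectors $u_1,\dots,u_{N'}$ and $v_1,\dots,v_N$ in $\{0,1\}^d$, with $N'\le N$. Let $\nu$ be the number of pairs $(i,j)$ with $\langle u_i,v_j\rangle=0$. The question is whether $\nu=0$. By adding zero coordinates, we may assume that $d$ is odd and at least 3.

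**Definition 3.1.** The *OV hypothesis* states that there is no $\delta>0$ for which OV with $N'=N$ can be solved in time $N^{2-\delta}d^{O(1)}$.

SETH [14] states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$. Williams [23] proved that SETH implies the OV hypothesis. All our reductions are deterministic. The lower bounds also hold for bounded-error algorithms if the hypothesis is assumed for such algorithms.

Fix $\eta>0$. From now on, hidden constants and the exponent in $d^{O(1)}$ may depend on $\eta$, and $N$ is assumed to be large in terms of $\eta$.

**Reduction from OV to two-commodity flow**

1. **Trace.** Construct sparse integer matrices whose product has a partial trace proportional to $\nu$ (Theorem 4.1).
2. **Digit.** Construct a signed acyclic graph with $n\le N^{1+\eta}d^{O(1)}$ nodes. It describes a number $\lambda$ that contains this trace at binary position $\ell\le N'N^\eta d^{O(1)}$ (Theorem 5.1).
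3. **Test.** Construct a small system of size $O(n)$ that is solvable if $\nu=0$. If $\nu>0$, every point of the cube violates some inequality by more than $4^{-\ell}/(9n)$ (Theorem 6.1).
4. **Route.** Convert the system to a flow instance (Theorem 2.1).

The main results follow from the theorems just cited, which are proved in the next three sections.

**Theorem 3.1.** *Assume the OV hypothesis, and fix $0<\gamma\le1$. Consider two-commodity instances on directed acyclic graphs with $m$ unit capacity edges. Distinguishing feasible instances from those with no $2^{-m^\gamma}$-approximate solution needs $m^{1+\gamma-o(1)}$ time. In particular, deciding feasibility needs $m^{2-o(1)}$ time.*

*Proof.* The reduction takes time $N^{1+\eta}d^{O(1)}$. It produces a graph with $m_0$ edges and an integer $b=2\ell+O(\log n)$, where

$$m_0\le N^{1+\eta}d^{O(1)},\qquad b\le N'N^{\eta}d^{O(1)}. \tag{3.1}$$

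If $\nu=0$, the instance is feasible. If $\nu>0$, it has no $2^{-b}$-approximate solution.

Suppose that an algorithm distinguishes the two cases of the theorem in time $O(m^{1+\gamma-\delta})$. We may assume that $\delta<\gamma$. Put $\eta=\gamma\delta/4$.

Given two sets of $N$ vectors, split the first into $O(N^{1-\gamma})$ groups of size at most $\lceil N^\gamma\rceil$. Apply the reduction to each group together with the second set. Add pendant edges to each graph until it has $m=\max(m_0,\lceil b^{1/\gamma}\rceil)$ edges. Then $m^\gamma\ge b$, so the algorithm decides whether the group has an orthogonal pair. Also $m\le N^{1+\eta/\gamma}d^{O(1)}$. The total time is

$$N^{1-\gamma}\,N^{(1+\eta/\gamma)(1+\gamma-\delta)}\,d^{O(1)}\le N^{2-\delta/2}d^{O(1)},$$

contrary to the hypothesis. A randomized algorithm is repeated $O(\log N)$ times on each group. □

**Theorem 3.2.** *Under the OV hypothesis, deciding whether a small system with $m$ inequalities has a solution needs $m^{2-o(1)}$ time.*

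*Proof.* Take $N'=N$ and omit the last step of the reduction. An $O(m^{2-\delta})$ algorithm would solve OV in time $N^{(1+\eta)(2-\delta)}d^{O(1)}$, and $\eta$ is arbitrary. □

## 4 Orthogonal vectors as a trace

**Theorem 4.1.** *Given an OV instance, there are parameters*

$$g=O(d),\qquad S\le N^{1+\eta/2}d^{O(1)},\qquad 2\le w\le N'N^{\eta/2}d^{O(1)},$$

*for which we can compute, in time $O(gS)$, integer matrices $A_1,\dots,A_g$ and a set $J$ of $w$ indices with the following properties.*

1. *Each $A_t$ has at most $S$ rows, columns and nonzero entries. Its entries have absolute value at most $S$.*
2. *The product $A=A_g\cdots A_1$ is square, and $T=\sum_{x\in J}A_{xx}$ is a positive multiple of $\nu$. In particular, $T=0$ if and only if $\nu=0$.*

We first obtain the trace from a complex matrix, and then factor that matrix.

### 4.1 Encoding by shifts and phases

Set

$$c=\lceil10/\eta\rceil,\qquad q=\lceil N^{1/c}\rceil,\qquad r=c+3,\qquad r'=\lceil\log_qN'\rceil+3\le r.$$

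Since $N$ is large, $q\ge r$. Let $p$ be the power of two with $dq<p\le2dq$. Define the group $G=\mathbb Z_p^r$ and its subgroup $G'=\mathbb Z_p^{r'}\times\{0\}$.

**Claim 4.1.** *In time $O(q^r)$ we can find $\alpha_1,\dots,\alpha_{N'}\in G'$ and $\beta_1,\dots,\beta_N\in G$ such that*

$$\alpha_{i_1}+\dots+\alpha_{i_d}=d\,\alpha_{i_0}\quad\text{implies}\quad i_0=i_1=\dots=i_d,$$

*and the same holds for the $\beta_j$.*

*Proof.* The squared norm takes at most $rq^2\le q^3$ values on $\{0,\dots,q-1\}^r$. Hence some sphere about the origin contains at least $q^{r-3}\ge N$ of these points. Take the $\beta_j$ to be distinct points on it. Choose the $\alpha_i$ in the same way in dimension $r'$.

Both sides of the equation have coordinates in $[0,p)$, so it holds over the integers. A point of a sphere is an average of points of that sphere only if all of them coincide. □

Let $\zeta=e^{2\pi\mathrm i/p}$. For $a,b\in G$, define matrices on $\mathbb C^G$ by

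$$X^be_x=e_{x+b},\qquad Z^ae_x=\zeta^{\langle a,x\rangle}e_x .$$

They satisfy $Z^aX^b=\zeta^{\langle a,b\rangle}X^bZ^a$. Write $\operatorname{tr}'M=\sum_{x\in G'}M_{xx}$. For $a\in G'$ and $b\in G$,

$$\operatorname{tr}'(Z^aX^b)=\begin{cases}|G'|&\text{if }a=b=0,\\0&\text{otherwise.}\end{cases}\tag{4.1}$$

Indeed, the diagonal vanishes if $b\ne0$. If $b=0$, the left side is the sum of a character of $G'$, and this character is trivial only for $a=0$.

Write $d=2f+1$, and define

$$M_l=\sum_{i,j}\bigl(1-u_i[l]\,v_j[l]\bigr)Z^{\alpha_i}X^{\beta_j}\quad(1\le l\le d),\qquad P=\sum_jX^{-d\beta_j},\qquad Q=\sum_iZ^{-d\alpha_i},$$

$$M=Q\;M_d\cdots M_{f+1}\;P\;M_f\cdots M_1 .$$

The factor $P$ stands in the middle so that the phases cancel.

**Claim 4.2.** $\operatorname{tr}'M=|G'|\,\nu$.

*Proof.* Expand the product. A term chooses $i_0$ in $Q$, $j_0$ in $P$, and $(i_l,j_l)$ in each $M_l$. Its coefficient is $\prod_l(1-u_{i_l}[l]v_{j_l}[l])$. Its matrix is a power of $\zeta$ times $Z^aX^b$, where

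$$a=\sum_{l=1}^d\alpha_{i_l}-d\alpha_{i_0}\in G',\qquad b=\sum_{l=1}^d\beta_{j_l}-d\beta_{j_0}.$$

By (4.1) and Claim 4.1, the term contributes only if all the $i_l$ equal one index $i$ and all the $j_l$ equal one index $j$. Its coefficient is then 1 if $u_i$ and $v_j$ are orthogonal, and 0 otherwise.

With $\alpha=\alpha_i$ and $\beta=\beta_j$, the matrix of such a term is

$$Z^{-d\alpha}(Z^\alpha X^\beta)^{f+1}X^{-d\beta}(Z^\alpha X^\beta)^f.$$

Apply it to $e_x$. The operator $Z^\alpha$ acts at the points $x+t\beta$, first for $t=1,\dots,f$ and then for $t=-f,\dots,0$. The final point is $x$. The exponent of $\zeta$ collected on the way is

$$\sum_{t=-f}^f\langle\alpha,x+t\beta\rangle=d\langle\alpha,x\rangle,$$

which $Z^{-d\alpha}$ cancels. So the matrix is the identity, and each orthogonal pair contributes $|G'|$. □

### 4.2 Factoring into sparse integer matrices

*Proof of Theorem 4.1.* Let $F_{xy}=\zeta^{\langle x,y\rangle}$ be the Fourier matrix of $G$. Then $FX^b=Z^bF$ and $\bar FF=p^rI$, so

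$$p^rX^b=\bar FZ^bF.$$

Each of $F$ and $\bar F$ is a product of $r$ matrices, one for each coordinate. These matrices have $p$ nonzero entries per row, all powers of $\zeta$.

Define the diagonal matrices

$$U_0=\sum_iZ^{\alpha_i},\quad U_l=\sum_iu_i[l]Z^{\alpha_i},\quad V_0=\sum_jZ^{\beta_j},\quad V_l=\sum_jv_j[l]Z^{\beta_j}.$$

Then

$$p^rM_l=\begin{pmatrix}U_0&-U_l\end{pmatrix}\begin{pmatrix}\bar F&0\\0&\bar F\end{pmatrix}\begin{pmatrix}V_0\\V_l\end{pmatrix}F,\qquad p^rP=\bar F\Bigl(\sum_jZ^{-d\beta_j}\Bigr)F,$$

and $Q$ is diagonal. This writes $p^{r(d+1)}M$ as a product of $g=O(d)$ sparse matrices over $\mathbb Z[\zeta]$. Each entry of the diagonal matrices is a sum of at most $N$ powers of $\zeta$.

Since $p$ is a power of two, $\mathbb Z[\zeta]$ has the basis $1,\zeta,\dots,\zeta^{p/2-1}$, with $\zeta^{p/2}=-1$. Replace each entry of each factor by the integer matrix of multiplication by that entry. This substitution respects sums and products, and it turns a power of $\zeta$ into a signed permutation matrix. The resulting matrices $A_t$ satisfy property 1 with

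$$S=p^{r+2}\le N^{1+5/c}d^{O(1)}.$$

The diagonal of each diagonal matrix above is $F$ applied to a 0-1 vector. It is computed with $O(S)$ integer operations from the factorization of $F$.

Let $J$ contain the first index of block $x$, for each $x\in G'$. Then $w=p^{r'}\le N'N^{4/c}d^{O(1)}$. The first diagonal entry of a block is the coefficient of 1 in the corresponding element of $\mathbb Z[\zeta]$. By Claim 4.2, $T=p^{r(d+1)}|G'|\,\nu$. □

## 5 The trace as a digit

A *signed graph* is a directed acyclic multigraph with a sign $\pm1$ on each arc, in which every in-degree and out-degree is at most 2. It has two special nodes, $\mathrm{in}$ and $\mathrm{out}$, and no arc enters $\mathrm{in}$. Its *path polynomial* is

$$\Pi(t)=\sum_{\text{paths from in to out}}(\text{product of the signs})\;t^{\text{length}}.$$

We write $\|x\|$ for the distance from a real number $x$ to the nearest integer.

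**Theorem 5.1.** *Given an OV instance, we can construct in time $N^{1+\eta}d^{O(1)}$ a signed graph with $n\le N^{1+\eta}d^{O(1)}$ nodes, and integers $3\le h\le\ell\le n$ with $\ell\le N'N^\eta d^{O(1)}$. For every integer $B\ge2$, the number $\theta=\|B^{\ell-h}\Pi(1/B)\|$ satisfies*

$$\theta\le\tfrac18B^{-h}\ \text{ if }\nu=0,\qquad\theta\ge\tfrac78B^{-h}\ \text{ if }\nu>0.$$

*Proof.* Take the matrices of Theorem 4.1, and put $\sigma=\lceil2\log_2S\rceil$.

We first represent one matrix $A_t$. Create a node for each column and for each row. Expand each nonzero entry in binary. For each term $\pm2^i$, create a *wire*: a chain of $\sigma$ steps, of which $i$ are pairs of parallel arcs and the others are single arcs. The arcs of the first step carry the sign of the term. All other arcs in the construction are positive.

There are at most $S(\log_2S+1)\le2^\sigma$ wires. Join each column node to the beginnings of its wires by a tree with at most two children per node and all leaves at depth $\sigma$. Join the ends of the wires to their row nodes by reversed trees of the same kind. Every path from column $y$ to row $x$ now has length $3\sigma$, and the signed number of these paths is $(A_t)_{xy}$. We have used $O(S\sigma^2)$ nodes.

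Identify the rows of $A_t$ with the columns of $A_{t+1}$. The paths from column $y$ of $A_1$ to row $x$ of $A_g$ have length $3\sigma g$, and their signed number is $A_{xy}$. Also $|A_{xy}|\le S^{2g}$. Let $h$ be the least integer with $2^h\ge8w^2S^{2g}$, so that $h=O(g\sigma)$.

Number the elements of $J$ as $0,\dots,w-1$. Add two directed paths, each with $h(w-1)$ arcs. The first begins at $\mathrm{in}$, and the second ends at $\mathrm{out}$. For $y\in J$, add an arc from position $hy$ on the first path to column $y$ of $A_1$. For $x\in J$, add an arc from row $x$ of $A_g$ to position $hx$ on the second path. With $\ell=3\sigma g+2+h(w-1)$, we get

$$\Pi(t)=\sum_{x,y\in J}A_{xy}\,t^{\ell+h(y-x)}.$$

All in-degrees and out-degrees are at most 2. Add isolated nodes if necessary so that $n\ge\ell$. Then $n=O(gS\sigma^2)$ and $\ell=O(wg\sigma)$, which gives the stated sizes.

Finally,

$$B^{\ell-h}\Pi(1/B)=\sum_{x,y\in J}A_{xy}B^{h(x-y-1)}.$$

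The terms with $x>y$ are integers. The terms with $x=y$ sum to $TB^{-h}$. The terms with $x<y$ have total absolute value at most $w^2S^{2g}B^{-2h}\le B^{-h}/8$. So the sum is an integer plus $(T+\xi)B^{-h}$, with $|\xi|\le1/8$. Since $|T|\le B^h/8$, this remainder has absolute value below $1/2$. Hence $\theta=|T+\xi|B^{-h}$. The theorem follows because $T$ is an integer that vanishes exactly when $\nu=0$. □

## 6 Testing the digit

Put $\lambda=\Pi(1/2)$ and $j=\ell-h+1$. By Theorem 5.1, we have to test whether $\theta=\|2^{j-1}\lambda\|$ is small. This is not a convex condition on $\lambda$. It becomes one when we also supply $\lambda^2$, which a second copy of the signed graph computes.

**Theorem 6.1.** *From the signed graph of Theorem 5.1 we can construct, in time $O(n)$, a small system that is solvable if $\nu=0$. If $\nu>0$, every point of the unit cube violates some inequality by more than $4^{-\ell}/(9n)$.*

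On $[-1,1]$, define the folding map $\phi(x)=1-2|x|$ and the parabola $H(x)=1-x^2$. Let $\phi^i$ be the $i$th iterate of $\phi$. Since $x^2=(1-\phi(x))^2/4$,

$$H(x)=\tfrac12\bigl(1+\phi(x)\bigr)+\tfrac14H(\phi(x)).\tag{6.1}$$

**Claim 6.1.** *If $\nu=0$, then $H(\phi^j(\lambda))\le\frac12\,2^{-h}$. If $\nu>0$, then $H(\phi^j(\lambda))\ge\frac74\,2^{-h}$.*

*Proof.* For $i\ge1$ we have $1-|\phi^i(x)|=2\|2^{i-1}x\|$. This is immediate for $i=1$. For $i\ge2$ it follows by induction, because $\|2^{i-2}\phi(x)\|=\|2^{i-1}x\|$. Hence $H(\phi^j(\lambda))=4\theta(1-\theta)$, which lies between $2\theta$ and $4\theta$. Now apply Theorem 5.1 with $B=2$. □

Define

$$H_i(x)=H(x)-4^{-i}H(\phi^i(x)),\qquad\psi_i(y)=\tfrac12(1+y)+\tfrac14H_{i-1}(y).$$

Then $H_0=0$, and (6.1) gives $H_i=\psi_i\circ\phi$.

**Claim 6.2.** *On $[-1,1]$, each $H_i$ is 2-Lipschitz, and each $\psi_i$ is nondecreasing and 1-Lipschitz.*

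*Proof.* If $H_{i-1}$ is 2-Lipschitz, then the slopes of $\psi_i$ lie in $[0,1]$. Since $\phi$ is 2-Lipschitz, so is $H_i$. □

We now write the system, at first with variables in $[-1,1]$. There are two variables $z_v,z_v'$ for each node $v$. There are also variables $y_1,\dots,y_j$ and $\rho_0,\dots,\rho_{j+h}$. We write $y_0$ for $z_{\mathrm{out}}$.

$$z_{\mathrm{in}}=1,\qquad z'_{\mathrm{in}}=z_{\mathrm{out}},\qquad z_v=\tfrac12\sum_{\text{arcs }uv}\pm z_u,\qquad z'_v=\tfrac12\sum_{\text{arcs }uv}\pm z'_u\qquad(v\ne\mathrm{in})\tag{6.2}$$

$$y_i\le1-2y_{i-1},\qquad y_i\le1+2y_{i-1},\qquad\rho_{i-1}\le\tfrac12(1+y_i)+\tfrac14\rho_i\qquad(1\le i\le j)\tag{6.3}$$

$$\rho_{i-1}\le\tfrac12\rho_i\qquad(j<i\le j+h)\tag{6.4}$$

$$\rho_0\ge1-z'_{\mathrm{out}}\tag{6.5}$$

The signs in (6.2) are those of the arcs, and each equation stands for two inequalities.

**Claim 6.3.** *If $\nu=0$, the system has a solution with all variables in $[-1,1]$.*

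*Proof.* Equations (6.2) determine $z$ and $z'$, and give $z_{\mathrm{out}}=\lambda$ and $z'_{\mathrm{out}}=\lambda^2$. All these values lie in $[-1,1]$, because in-degrees are at most 2.

For $0\le i\le j$, set $y_i=\phi^i(\lambda)$ and $\rho_i=H(y_i)$. Then (6.3) holds by (6.1), and (6.5) holds with equality. For $i>j$, set $\rho_i=2\rho_{i-1}$. These values are at most 1 by Claim 6.1. □

**Claim 6.4.** *Suppose that $\nu>0$, and that a point with all variables in $[-1,1]$ violates no inequality by more than $\epsilon$. Then $\epsilon>4^{-\ell}/(9n)$.*

*Proof.* In (6.2), the error at a node exceeds the largest error at its predecessors by at most $\epsilon$. Hence

$$|y_0-\lambda|\le n\epsilon,\qquad|z'_{\mathrm{out}}-\lambda^2|\le2n\epsilon.$$

From (6.4) and $\rho_{j+h}\le1$ we get $\rho_j\le2^{-h}+2\epsilon$.

We show by induction on $i$ that

$$\rho_{j-i}\le H_i(y_{j-i})+4^{-i}\rho_j+2i\epsilon\qquad(0\le i\le j).$$

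The case $i=0$ is trivial. For $i\ge1$, the last inequality of (6.3) and the induction hypothesis give

$$\rho_{j-i}\le\psi_i(y_{j-i+1})+4^{-i}\rho_j+(2i-1)\epsilon.$$

The first two inequalities of (6.3) give $y_{j-i+1}\le\phi(y_{j-i})+\epsilon$. By Claim 6.2, $\psi_i(y_{j-i+1})\le H_i(y_{j-i})+\epsilon$. This completes the induction.

Taking $i=j$ and using Claim 6.2 again,

$$\rho_0\le H_j(\lambda)+4^{-j}2^{-h}+(2n+2j+2)\epsilon.$$

On the other hand, (6.5) gives $\rho_0\ge H(\lambda)-(2n+1)\epsilon$. Since $j\le n$, Claim 6.1 yields

$$9n\epsilon\ \ge\ 4^{-j}\bigl(H(\phi^j(\lambda))-2^{-h}\bigr)\ \ge\ \tfrac34\,2^{-2j-h}\ =\ \tfrac34\,2^{h-2}4^{-\ell}\ >\ 4^{-\ell},$$

where the last step uses $h\ge3$. □

*Proof of Theorem 6.1.* Multiply every inequality by 4, and write each variable as $2x-1$ with $x\in[0,1]$. The result is a small system with $O(n)$ inequalities, and no violation has decreased. Apply Claims 6.3 and 6.4. □

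## 7 Certifying an Exact Solution

The following standard observation limits how far Theorem 3.1 can be strengthened.

**Theorem 7.1.** *For a fixed number of commodities, unit capacities and integer demands, both feasibility and infeasibility have certificates that can be checked deterministically in $m^2\log^{O(1)}m$ time.*

*Proof.* We may assume that each demand is at most $m$. The edge formulation is a system $Ax=b$, $x\ge0$, with $O(m)$ rows, columns and nonzero coefficients, all equal to $\pm1$. If it is feasible, the certificate is a basic solution. Otherwise it is a solution of $A^Ty\ge0$, $b^Ty=-1$ that is determined by a nonsingular square subsystem. By Cramer's rule, either certificate consists of $O(m\log m)$-bit integers over a common denominator. Checking it takes $O(m)$ additions, comparisons and multiplications by small integers. □

Carmosino et al. [6] proved the following, assuming the nondeterministic version of SETH. If a problem and its complement both have nondeterministic algorithms with running time $t$, then no deterministic fine-grained reduction from SAT gives a lower bound $t^{1+\delta}$ for it, for any $\delta>0$. Under their assumption, such reductions therefore cannot improve the exponent 2 in Theorem 3.1.

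## 8 Extensions

Feasibility is a special case of the directed minimum cost, concurrent and generalized multicommodity flow problems studied in [17]. So the $m^{2-o(1)}$ bound applies to their exact solution with two commodities. In this section we treat undirected graphs.

### 8.1 Three commodities in undirected graphs

We use Vygen's device [21] of making an acyclic instance Eulerian.

**Theorem 8.1.** *Under the OV hypothesis, both lower bounds of Theorem 3.1 hold for three commodities in undirected graphs with unit capacities.*

*Proof.* Start with the directed instance produced by the reduction. For a node $v$, let $e(v)$ be its out-degree, minus its in-degree, minus its net supply of commodities 1 and 2. If $e(v)>0$, add $e(v)$ paths of two edges from a new source $s_3$ to $v$. If $e(v)<0$, add $-e(v)$ such paths from $v$ to a new sink $t_3$. Let $D_3$ be the sum of the positive values $e(v)$.

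The new graph has $m_1=O(m_0)$ edges. The flow of one unit on every edge has exactly the combined supplies of the three commodities. Place $s_3$ in layer $-2$, $t_3$ in layer 8, and the new intermediate nodes in layers $-1$ and 7. Each edge $e$ then advances by $\Delta_e$ layers, where $1\le\Delta_e\le7$. The undirected instance is obtained by ignoring the directions.

If the directed instance is feasible, route exactly $D_1$ and $D_2$ units in it. The unused capacity of the new graph forms an $s_3$-$t_3$ flow of value $D_3$. So the undirected instance is feasible.

Conversely, suppose that paths in the undirected graph deliver exactly $(1-\epsilon)D_i$ units of each commodity. Let $f_e^+$ and $f_e^-$ be the total flows along and against the direction of $e$. Counting layers gives

$$\sum_e\Delta_e(f_e^+-f_e^-)=(1-\epsilon)\sum_e\Delta_e.$$

The capacity constraint implies $1-f_e^++f_e^-\ge2f_e^-$. Hence $2\sum_ef_e^-\le7m_1\epsilon$. Discard every path that uses an edge backwards. The remaining paths of commodities 1 and 2 avoid the new nodes, and they form a $5m_1\epsilon$-approximate solution of the directed instance.

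Thus (3.1) still holds after increasing $b$ by $O(\log m_1)$, and the proof of Theorem 3.1 applies. □

### 8.2 Minimum cost flow with two commodities

Adding costs makes the undirected problem hard with two commodities.

**Theorem 8.2.** *Assume the OV hypothesis. In an undirected graph with unit capacities and unit costs, deciding whether two commodities can be routed within a given integer budget needs $m^{2-o(1)}$ time.*

*Proof.* Ignore the directions in the instance of Theorem 2.1. By property 3, every $s_i$-$t_i$ path has at least five edges, with equality only if it follows the directions. So a solution of cost at most $5(D_1+D_2)$ exists exactly when the directed instance is feasible. □

### 8.3 Quadratic costs and spanning trees

In a connected undirected graph, the minimum of $\sum_ef_e^2$ over unit flows from $u$ to $v$ is the *effective resistance* $R_{uv}$.

**Theorem 8.3.** *Assume the OV hypothesis, and fix $0<\gamma\le1$. In connected simple unweighted graphs with $m$ edges, computing one effective resistance to additive error $2^{-m^\gamma}$ needs $m^{1+\gamma-o(1)}$ time. Computing it exactly needs $m^{2-o(1)}$ time, and so does counting spanning trees.*

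*Proof.* Take the signed graph of Theorem 5.1, and write $s=\mathrm{in}$ and $t=\mathrm{out}$. Let $W_{vu}$ be the signed number of arcs from $u$ to $v$. Put

$$K=8I-W,\qquad C=K^TK=64I-8(W+W^T)+W^TW.$$

No arc enters $s$, so $K^Te_s=8e_s$. Also $K^{-1}=\frac18\sum_{i\ge0}(W/8)^i$. Therefore $x=C^{-1}e_s=\frac18K^{-1}e_s$ satisfies $x_t=\Pi(1/8)/64$.

The absolute row and column sums of $W$ are at most 2. So the diagonal entries of $C$ lie in $[64,68]$, and the other entries of each row have absolute sum at most 36.

We now apply Gremban's construction [12]. Take two copies $v,v'$ of each node, and one ground node. For each pair $u\ne v$ with $C_{uv}<0$, add $|C_{uv}|$ copies of the edges $uv$ and $u'v'$. For each pair with $C_{uv}>0$, add $C_{uv}$ copies of $uv'$ and $u'v$. Join $v$ and $v'$ to the ground by enough edges to make their degrees $C_{vv}$. This gives a connected multigraph with $O(n)$ edges, whose Laplacian maps $(x,-x,0)$ to $(Cx,-Cx,0)$.

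A unit current from $s$ to $s'$ thus creates the potential difference $2x_t$ between $t$ and $t'$. In any network, this difference equals $\frac12(R_{ts'}+R_{t's}-R_{ts}-R_{t's'})$. Exchanging the two copies is a symmetry of the graph, so

$$\Pi(1/8)=32\,(R_{ts'}-R_{ts}).$$

Subdividing every edge makes the graph simple and doubles these resistances.

By Theorem 5.1 with $B=8$, we can decide whether $\nu=0$ once we know $\Pi(1/8)$ to within $8^{-\ell}/4$. It is enough to know the two resistances to within $2^{-b}$, with $b=3\ell+8$. So (3.1) holds. Pendant edges do not change the resistances, and the proof of Theorem 3.1 applies.

An exact fraction can be expanded to $b$ bits in nearly linear time. Finally, if $\tau$ counts spanning trees, then $R_{uv}=\tau(\Gamma+uv)/\tau(\Gamma)-1$ in every connected graph $\Gamma$. For our pairs $u,v$, the graph $\Gamma+uv$ is still simple. □

A matching upper bound for the resistance follows from known methods.

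**Theorem 8.4.** *In a connected unweighted graph with $m$ edges, $R_{uv}$ can be computed to additive error $2^{-b}$, for $b\ge1$, in expected time $mb\log^{O(1)}(mb)$. It can be computed exactly in expected time $m^2\log^{O(1)}m$.*

*Proof.* We use iterative refinement with integer residuals, as in Wan [22]. Let $\Lambda$ be the Laplacian with the row and column of $v$ removed. Then $R_{uv}=(\Lambda^{-1})_{uu}$, and the entries of $\Lambda^{-1}$ lie in $[0,m]$. For polynomially bounded right-hand sides, the algorithm of Kelner et al. [18] solves a system in $\Lambda$ to any fixed inverse polynomial accuracy, with constant probability, in $m\log^{O(1)}m$ word operations.

Start with $r_0=e_u$. Given an integer vector $r_i$ with $\|r_i\|_\infty\le2m$, approximate $2\Lambda^{-1}r_i$ to within $1/2$ in each entry, and round it to an integer vector $x_i$. Set $r_{i+1}=2r_i-\Lambda x_i$. If the solver succeeded, then $\|r_{i+1}\|_\infty\le2m$. We repeat the step until this bound holds. After $k$ steps,

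$$\Lambda^{-1}e_u=\sum_{i<k}2^{-i-1}x_i+2^{-k}\Lambda^{-1}r_k .$$

So $k=b+O(\log m)$ steps suffice. The denominator of $R_{uv}$ divides the number of spanning trees, which is at most $2^m$. Continued fractions therefore recover $R_{uv}$ from $2m+2$ bits. □

Under the OV hypothesis, the time to compute an effective resistance is therefore $m^{2\pm o(1)}$ for the exact value, and nearly linear for inverse polynomial accuracy. For this flow problem, a polynomial gap between exact and approximate solution, like the one Kamath and Palmon found in their algorithm, cannot be avoided.

## References

[1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. In *Proc. SODA*, 2019.

[2] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci.*, 32, 1946.

[3] C. H. Bennett and S. J. Wiesner. Communication via one- and two-particle operators on Einstein-Podolsky-Rosen states. *Phys. Rev. Lett.*, 69, 1992.

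[4] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. of Oper. Res.*, 26, 2001.

[5] J. van den Brand and D. Zhang. Faster high accuracy multi-commodity flow from single-commodity techniques. In *Proc. FOCS*, 2023. arXiv:2304.12992.

[6] M. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, and S. Schneider. Nondeterministic extensions of the Strong Exponential Time Hypothesis and consequences for non-reducibility. In *Proc. ITCS*, 2016.

[7] L. Chen, A. Graur, and A. Sidford. Accelerated approximate optimization of multi-commodity flows on directed graphs. In *Proc. STOC*, 2025.

[8] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *Proc. FOCS*, 2022.

[9] H. Cohn and C. Umans. A group-theoretic approach to fast matrix multiplication. In *Proc. FOCS*, 2003.

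[10] M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. In *Proc. ICALP*, 2022. arXiv:2201.11587.

[11] S. Even, A. Itai, and A. Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM J. Comput.*, 5, 1976.

[12] K. D. Gremban. *Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems.* PhD thesis, Carnegie Mellon University, 1996.

[13] T. C. Hu. Multi-commodity network flows. *Operations Research*, 11:344–360, 1963.

[14] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 62, 2001.

[15] A. Itai. Two-commodity flow. *J. ACM*, 25, 1978.

[16] S. Jiang, R. Kyng, and G. Zöcklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.

[17] A. Kamath and O. Palmon. Improved interior point algorithms for exact and approximate solution of multicommodity flow problems. In *Proc. SODA*, 1995.

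[18] J. A. Kelner, L. Orecchia, A. Sidford, and Z. A. Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. In *Proc. STOC*, 2013.

[19] C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, and D. P. Woodruff. Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. In *Proc. ITCS*, 2018.

[20] A. Potechin and J. Shallit. Lengths of words accepted by nondeterministic finite automata. *Inform. Process. Lett.*, 162, 2020.

[21] J. Vygen. NP-completeness of some edge-disjoint paths problems. *Discrete Appl. Math.*, 61, 1995.

[22] Z. Wan. An algorithm to solve integer linear systems exactly using numerical methods. *J. Symbolic Comput.*, 41, 2006.

[23] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.*, 348, 2005.

[24] M. Włodarczyk. Clifford algebras meet tree decompositions. *Algorithmica*, 81, 2019.

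[25] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.
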